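\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\def\C{{\mathbb{C}}}
\def\R{{\mathbb{R}}}
\def\N{{\mathbb{N}}}
\def\K{{\mathbb{K}}}
\def\S{{\mathbb{S}}}
\def\ff{{\mathcal F}}
\def\hh{{\mathcal H}}
\def\rr{{\mathcal R}}
\def\ww{{\mathcal W}}
\def\sV{{\mathsf V}}
\def\sE{{\mathsf E}}
\def\sI{{\mathsf I}}
\def\sv{{\mathsf v}}
\def\eps{\varepsilon}
\def\d{\,\mathrm{d}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dv}{div}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Bounded ambiguity in phase retrieval]{Bounded ambiguity in phase retrieval for Herglotz functions and bound states}
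\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many solutions of the Helmholtz equation can have the same modulus. For every $d\geq2$ there is an integer $N(d)$ such that the modulus of a Herglotz function on $\R^d$ determines it up to a constant phase and at most $N(d)$ possibilities. The same is true for solutions on $\R^d$ of growth $e^{o(|x|^2)}$ whose modulus is not constant along any direction, and for $H^1_0$ eigenfunctions of Schr\"odinger operators with real analytic potential on simply connected domains. The bound is not explicit, but it does not depend on the solution, the potential or the domain. In dimension $3$, at fixed frequency and up to phase and conjugation, the optimal bound for Herglotz functions and for these eigenfunctions is two. This last bound holds on every domain of $\R^3$ for solutions that have a vortex line.
\end{abstract}

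\maketitle

\section{Introduction}

A detector records the intensity of a wave and loses its phase. Phase retrieval is the attempt to recover the phase from what else is known about the wave; see \cite{GKR} for a survey. A reconstruction is only meaningful if few waves are compatible with the data. For band-limited functions this can fail badly: in one variable, non-real zeros can be replaced by their conjugates, which may produce uncountably many functions with the same modulus \cite{Ak,Wa}.

Jaming and P\'erez-Esteva \cite{JP} proposed to use the differential equation that a monochromatic wave satisfies. We state their problem for a medium that may be inhomogeneous. Throughout the paper, $\Omega\subset\R^d$, $d\geq2$, is a domain and $V$ is a real valued, real analytic function on $\Omega$. The Helmholtz equation considered in \cite{JP} is the case $V=1$.

\medskip

\noindent{\bf Phase Retrieval Problem.}
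{\sl Let $u\not\equiv0$ be a complex valued solution on $\Omega$ of
$$
\Delta u+Vu=0.\leqno(H)
$$
How large is the set $\ff_0(u)$ of solutions $v$ of $(H)$ such that $|v|=|u|$?}

\medskip

The functions $cu$ and $c\bar u$, $|c|=1$, always belong to $\ff_0(u)$. We call them {\em equivalent} to $u$. The question in \cite{JP} is whether there are any others. It is shown there that two real valued solutions with the same modulus are equivalent, and the same conclusion is stated when $d=2$, when $u$ has non-zero mean, and for zonal solutions. The first two of these three statements cannot hold as they stand in the arXiv version, as the plane waves $e^{ix_1}$ and $e^{ix_2}$ show. They rest on a linear independence property of products of Bessel functions \cite[Lemma 2.6]{JP} that is contradicted by the identity
$$
\mu J_\mu(J_{\nu-1}+J_{\nu+1})=\nu J_\nu(J_{\mu-1}+J_{\mu+1}).
$$

Decay at infinity does not restore uniqueness. By a {\em Herglotz function} we mean a solution of $\Delta u+u=0$ on $\R^d$ of the form
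\begin{equation}\label{eq:herglotz}
u(x)=\int_{\S^{d-1}}e^{ix\cdot\xi}f(\xi)\d\sigma(\xi),\qquad f\in L^2(\S^{d-1}).
\end{equation}
On $\R^3$, with $r=|x|$, the Herglotz functions
\begin{equation}\label{eq:twins}
u_\pm(x)=(x_1\pm ix_2)\bigl(r^{-3/2}J_{3/2}(r)+ix_3r^{-5/2}J_{5/2}(r)\bigr)
\end{equation}
have the same modulus and are not equivalent. This reversal of a vortex is well known in optics \cite{GSG,GRN}.

The situation is similar for related equations. Solutions of the time dependent Schr\"odinger equation are determined by their modulus in one space dimension, in the free case \cite{Ja} and for a large class of potentials \cite{PRT}, while vortex reversal gives counterexamples in higher dimension \cite{PRT}. Uniqueness can be recovered for non-vanishing fields by measuring in several media \cite{CRS}. Eigenfunctions with a common modulus were studied by Boscain, Le Balc'h and Sigalotti \cite{BLS}, who treat dimension one in general, as well as generic operators and several examples. We do not know of an earlier result showing that $\ff_0(u)$ is finite, up to phase, for every Herglotz function in some dimension $d\geq3$.

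We prove that it is, and that the number of possibilities is bounded in terms of the dimension alone. The frequency does not even need to be known. Let $\ff(u)\supset\ff_0(u)$ be the set of functions $v$ on $\Omega$ such that
\begin{equation}\label{eq:F}
|v|=|u|\quad\mbox{and}\quad\Delta v+(V+E)v=0\quad\mbox{for some constant }E=E(v)\in\R,
\end{equation}
with the topology of locally uniform convergence.

\medskip

\noindent{\bf Main Theorem.} {\sl For every $d\geq2$ there is an integer $N=N(d)$ with the following properties. Let $\Omega\subset\R^d$ be a simply connected domain, let $V$ be real analytic on $\Omega$ and let $u\not\equiv0$ be a solution of $(H)$.

{\rm(A)} The set $\ff(u)$ has at most $N$ path components.

{\rm(B)} Assume that $\Omega=\R^d$, $V=1$ and $\log^+|u(x)|=o(|x|^2)$. Then there are $u_1,\ldots,u_N$ such that every $v\in\ff(u)$ has the form
$$
v(x)=c\,e^{i\xi\cdot x}u_j(x),
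$$
where $|c|=1$, $\xi\in\R^d$ and $\xi\cdot\nabla|u|^2\equiv0$. In particular, if $u$ is a Herglotz function, then $v=cu_j$.

{\rm(C)} Assume that $u\in H^1_0(\Omega)$. Then there are $u_1,\ldots,u_N$ such that every $v\in\ff(u)$ has the form $v=cu_j$ with $|c|=1$.}

\medskip

The exponential factor in (B) accounts for plane waves. The growth condition cannot be relaxed to $O(|x|^2)$, at least when $d=5$. Part (C) applies to bound states of arbitrarily high degeneracy, including those of atoms and molecules. It also shows that, in this setting, one modulus cannot be shared by infinitely many energy levels, in contrast with the flat tori that motivate \cite{BLS}.

Our proof gives no value for $N(d)$; examples show that $N(d)\geq2^d$. In the physical dimensions, and at fixed frequency, a different argument gives the exact bound for the following classes of solutions. Vortices are defined in Section \ref{sec:low}. A single zero of $u$ at which $\nabla\Re u$ and $\nabla\Im u$ are linearly independent provides one.

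\medskip

\noindent{\bf Second Theorem.} {\sl Let $d=2$ or $3$, let $V$ be real analytic on a domain $\Omega\subset\R^d$ and let $u\not\equiv0$ be a solution of $(H)$. Suppose that we are in one of the following cases:

--- $u$ has a vortex in $\Omega$;

--- $\Omega=\R^d$, $V=1$ and $u$ is a Herglotz function;

--- $\Omega$ is simply connected and $u\in H_0^1(\Omega)$.

\noindent If $d=2$, every element of $\ff_0(u)$ is equivalent to $u$. If $d=3$, then $\ff_0(u)$ consists of at most two equivalence classes, and two can occur in each case.}

\medskip

The Main Theorem comes from a positivity property. The leading term of $\Delta^m|v|^2$ is a multiple of the sum of the squares of all derivatives of order $m$ of $v$. This forces every formal solution of \eqref{eq:F} to converge, and it prevents any derivative of high order from being a free parameter. The problem thus becomes one of real algebraic geometry in finite dimension, and the Ritt--Raudenbush basis theorem makes its complexity uniform. The ranking argument that we use is classical \cite{Ko}. Uniform bounds for finite sets of solutions in differentially closed fields are known \cite{HP,FL}, but here the finiteness has to be proved, and the real structure is essential for that. The Second Theorem has the same form as the theorem of Lawson and Tribuzy \cite{LT} on compact surfaces with given metric and mean curvature, although the proof is unrelated. As in \cite{LM}, we study a quotient of two solutions through their leading harmonic polynomials.

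Section \ref{sec:prel} contains the analytic preliminaries. The Main Theorem is proved in Section \ref{sec:all} and the Second Theorem in Section \ref{sec:low}.

\section{Preliminaries}\label{sec:prel}

\subsection{Notations}

We write $\sigma$ for the normalized surface measure on $\S^{d-1}$, $\|\cdot\|$ for the norm of $L^2(\S^{d-1})$, and $B_R$ for the ball of $\R^d$ with center $0$ and radius $R$. The dot product is extended bilinearly to $\C^d$.

Solutions of $(H)$ are real analytic, and we use the same letter for their holomorphic extensions. For a holomorphic function or a formal power series $f$, we set $f^*(z)=\overline{f(\bar z)}$. The intensity is $I=|u|^2$, so that $|v|=|u|$ reads $vv^*=uu^*=I$.

The current of $v$ is $J(v)=\Im(\bar v\nabla v)$. For $v\in\ff(u)$, direct computation gives
\begin{equation}\label{eq:current}
\begin{gathered}
\dv J(v)=0,\qquad |\nabla v|^2=\tfrac12\Delta I+(V+E(v))I,\\
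|J(v)|^2=I|\nabla v|^2-\tfrac14|\nabla I|^2.
\end{gathered}
\end{equation}

\subsection{Spherical harmonics and formal solutions}

Let $\hh_\ell$ be the space of homogeneous harmonic polynomials of degree $\ell$. We use the following standard facts.

--- Every formal power series at $0$ can be written uniquely as $\sum_{\ell,j\geq0}|x|^{2j}Y_{\ell,j}$ with $Y_{\ell,j}\in\hh_\ell$, and
$$
\Delta(|x|^{2j}Y_{\ell,j})=2j(2j+2\ell+d-2)|x|^{2j-2}Y_{\ell,j}.
$$

--- If $P$ is a homogeneous polynomial of degree $k$ and $Y\in\hh_{\ell'}$, then $PY$ is orthogonal to $\hh_\ell$ on the sphere unless $|\ell-\ell'|\leq k$.

--- Such a polynomial satisfies $|P(z)|\leq C_d^{k+1}|z|^k\|P\|$ on $\C^d$.

A {\em formal solution} at $x_0\in\Omega$ is a pair $(E,v)$, where $E\in\R$ and $v$ is a formal power series at $x_0$ such that $\Delta v+(V+E)v=0$ and $vv^*=I$.

\begin{lemma}\label{lem:conv}
Let $K\subset\Omega$ be compact and $E_0>0$. There are $\rho,C>0$ such that, for every formal solution $(E,v)$ at a point $x_0\in K$ with $|E|\leq E_0$, the series $v$ converges and is bounded by $C$ on $\{z\in\C^d:|z-x_0|<\rho\}$.
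\end{lemma}

\begin{proof}
Let $\eps=1/48$. After a translation, and a dilation that can be chosen independently of $x_0$ and $E$, we may assume that $x_0=0$, that $\Delta v+Wv=0$, and that the homogeneous parts of $W$ and $I$ satisfy $|W_k|\leq\eps4^{-k}$ and $|I_k|\leq C_0$ on $\S^{d-1}$. Write $v=\sum|x|^{2j}Y_{\ell,j}$ and $M_m=\max_{\ell\leq m}\|Y_{\ell,0}\|$. We claim that
\begin{equation}\label{eq:Ylj}
\|Y_{\ell,j}\|\leq8\eps\,2^{-j}M_{\ell+j-1}\qquad(j\geq1).
\end{equation}
Indeed, the equation gives $\|Y_{\ell,j}\|\leq\sum\eps4^{-k}\|Y_{\ell',j'}\|$, where the sum is over
$$
k+\ell'+2j'=\ell+2j-2,\qquad|\ell-\ell'|\leq k.
$$
Put $s=j-1-j'$. Then $2s=k+\ell'-\ell$, so that $0\leq s\leq k$ and $\ell'+j'\leq\ell+j-1$. Moreover $(k,s)$ determines $(\ell',j')$. By induction on $j$, $\|Y_{\ell',j'}\|\leq2^{-j'}M_{\ell+j-1}$. Therefore
$$
\|Y_{\ell,j}\|\leq\eps\,2^{1-j}M_{\ell+j-1}\sum_{k\geq0}4^{-k}\sum_{s=0}^k2^s,
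$$
which proves \eqref{eq:Ylj}.

Now integrate the part of degree $2m$ of $vv^*=I$ over the sphere:
$$
\sum_{\ell+j+j'=m}\langle Y_{\ell,j},Y_{\ell,j'}\rangle=\int_{\S^{d-1}}I_{2m}\d\sigma.
$$
The term $j=j'=0$ is $\|Y_{m,0}\|^2$. By \eqref{eq:Ylj}, each other term has modulus at most $8\eps2^{-j-j'}M_{m-1}^2$. Hence $M_0^2\leq C_0$ and $\|Y_{m,0}\|^2\leq C_0+\frac12M_{m-1}^2$, so that $M_m^2\leq2C_0$ for every $m$. All homogeneous parts of $v$ thus have norm at most $2\sqrt{2C_0}$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:homeo}
Assume that $\Omega$ is simply connected and let $x_0\in\Omega$. Taking $v$ to $E(v)$ and its Taylor series at $x_0$ is a homeomorphism from $\ff(u)$ onto the set of formal solutions at $x_0$, with the topology of coefficientwise convergence.
\end{lemma}

\begin{proof}
The map is injective by analyticity. A formal solution converges, and its sum gives formal solutions at nearby real points. As the radius in Lemma \ref{lem:conv} is uniform, it can be continued along every path in $\Omega$. By the monodromy theorem, it comes from an element of $\ff(u)$.

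The function $E$ is continuous on $\ff(u)$, since $E(v)\int v\varphi=-\int v(\Delta+V)\varphi$ for every test function $\varphi$. By Lemma \ref{lem:conv} and Montel's theorem, each set $\{|E|\leq E_0\}$ is compact and the Taylor coefficients are continuous on it. The map and its inverse are thus continuous.
\end{proof}

When $\Omega=\R^d$ and $V=1$, more is true. For $v\in\ff(u)$ and $\lambda^2=1+E(v)$, the function $v(x)e^{\lambda x_{d+1}}$ is harmonic on $\R^{d+1}$. The Poisson formula on the ball of radius $3R$ shows that $v$ is entire and that
\begin{equation}\label{eq:entire}
\sup_{z\in\C^d,\,|z|\leq R}|v(z)|\leq C_de^{3|\lambda|R}\sup_{B_{3R}}|u|.
\end{equation}

\subsection{A Liouville property}

The next lemma is a version of the usual Caccioppoli argument.

\begin{lemma}\label{lem:liouville}
Let $\Sigma\subset\Omega$ be closed and discrete, possibly empty. Let $T$ be a smooth real function on $\Omega\setminus\Sigma$ such that $I\nabla T$ is the restriction of a smooth divergence free field $X$ on $\Omega$. Then $T$ is constant in each of the following cases:
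\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item $\Omega=\R^d$ and $\int_{B_R}|X|=o(R)$;
\item $u\in H_0^1(\Omega)$ and $|X|\leq|u|g$ with $g\in L^2(\Omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0\leq\chi\leq1$ be Lipschitz with compact support in $\Omega$. We integrate $\dv(\chi\arctan(T)X)$ outside small balls around the points of $\Sigma$. The boundary terms tend to $0$ with the radii, so that
$$
\int\chi\,\frac{I|\nabla T|^2}{1+T^2}\leq\frac\pi2\int|X||\nabla\chi|.
$$
By Fatou's lemma, it suffices to find a sequence $\chi_k\to1$ almost everywhere for which the right hand side tends to $0$. In case (i), dilates of a fixed cut-off function will do.

In case (ii), choose non-negative test functions converging to $|u|$ in $H^1$ and almost everywhere, and let $w_k$ be their minimum with $|u|$. Then $w_k\to|u|$ in the same senses. For $\chi=w_k/(|u|+\delta)$ we have
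$$
|u||\nabla\chi|\leq\bigl|\nabla w_k-\chi\nabla|u|\bigr|.
$$
As $k\to\infty$, the right hand side converges in $L^2$ to $\frac{\delta}{|u|+\delta}\bigl|\nabla|u|\bigr|$. Since $u\neq0$ almost everywhere, this tends to $0$ in $L^2$ with $\delta$. A diagonal sequence has the required properties.
\end{proof}

\subsection{Reduction of the problem}

The following lemma will reduce parts (B) and (C) of the Main Theorem to part (A). It says that zeros cannot be flipped continuously.

\begin{lemma}\label{lem:path}
Assume that $\Omega$ is simply connected and that $v_0,v_1$ are joined by a path in $\ff(u)$. Then $v_1=e^{iT}v_0$, where $T$ is real valued and real analytic on $\Omega$, and
\begin{equation}\label{eq:T}
I\nabla T=J(v_1)-J(v_0).
\end{equation}
If $\Omega=\R^d$ and $V=1$, then $T$ is entire.
\end{lemma}

\begin{proof}
Let $(v_t)$ be the path. As $E(v_t)$ is bounded, each point of $\Omega$ is the center of a complex ball $U$ on which the $v_t$ are holomorphic and uniformly bounded. By Montel's theorem they depend continuously on $t$ there. Since $v_tv_t^*=v_0v_0^*$, their zeros lie in the fixed hypersurface $\{v_0v_0^*=0\}$. Take a small disc transversal to this hypersurface at a regular point. By the argument principle on that disc, the order of vanishing of $v_t$ does not depend on $t$.

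Thus $v_1/v_0$ is holomorphic and zero free on $U$. It has modulus $1$ on $\Omega$, so it is of the form $e^{iT}$, and \eqref{eq:T} follows. If $\Omega=\R^d$ and $V=1$, then \eqref{eq:entire} allows us to take $U$ arbitrarily large.
\end{proof}

\section{The case of arbitrary dimension}\label{sec:all}

\subsection{The intensity leaves finitely many parameters}

To obtain a uniform bound, we consider all domains and all potentials at once. A {\em wave} is a quadruple $w=(V,E,v_1,v_2)$ of real valued, real analytic functions on some domain of $\R^d$, such that $E$ is constant and $\Delta v_j+(V+E)v_j=0$ for $j=1,2$. We identify $v=v_1+iv_2$ with $(v_1,v_2)$.

Let $\rr$ be the ring of real polynomials in the symbols $\partial^\alpha\sV,\partial^\alpha\sE,\partial^\alpha\sv_1,\partial^\alpha\sv_2$, $\alpha\in\N^d$, with its derivations $\partial_1,\ldots,\partial_d$. Put $\sI=\sv_1^2+\sv_2^2$. Substituting a wave $w$ into $P\in\rr$ gives a real analytic function $P[w]$.

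We call a set of waves {\em closed} if it is defined by a family of identities $P[w]\equiv0$. This defines a topology, because a product of analytic functions on a domain vanishes identically only if one factor does. A closed set $\ww$ is determined by the ideal
$$
\mathfrak p(\ww)=\{P\in\rr:\ P[w]\equiv0\mbox{ for all }w\in\ww\},
$$
which is radical and stable under the derivations, and is prime when $\ww$ is irreducible.

The Ritt--Raudenbush basis theorem \cite[Chapter III]{Ko} states that, in a ring of differential polynomials in finitely many unknowns over a differential field of characteristic $0$, every increasing sequence of radical differential ideals is stationary. Our topology is therefore Noetherian. In particular, every closed set is a finite union of irreducible ones.

\begin{proposition}\label{prop:finite}
Let $\ww$ be a non-empty irreducible closed set of waves and $B=\rr/\mathfrak p(\ww)$. Let $A\subset B$ be the $\R$-algebra generated by all the $\partial^\alpha\sV$ and $\partial^\alpha\sI$. Then there is a non-zero $h\in B$ such that $B[1/h]$ is a finitely presented $A$-algebra:
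\begin{equation}\label{eq:pres}
B[1/h]\simeq A[X_0,\ldots,X_r]/(G_0,\ldots,G_s).
\end{equation}
\end{proposition}

\begin{proof}
Let $\K$ be the fraction field of $B$, and let $F$ be the subfield generated by $A$ and $\sE$. Both are stable under the derivations. Let $\K_m$ be generated over $F$ by the {\em derivatives} $\partial^\alpha\sv_j$ of order $|\alpha|\leq m$. As waves are real valued, a sum of squares in $B$, and hence in $\K$, vanishes only if each term does.

\smallskip

\noindent{\bf Step 1.} For $m\geq1$,
\begin{equation}\label{eq:bochner}
S_m:=\sum_{j=1}^2\sum_{i_1,\ldots,i_m}(\partial_{i_1}\cdots\partial_{i_m}\sv_j)^2\in\K_{m-1}.
\end{equation}
Indeed, let $Q_m$ be the $F$-linear span of the products of two derivatives of order at most $m$, and $Q_{-1}=0$. By the equation, $\Delta\partial^\alpha\sv_j$ is an $F$-linear combination of derivatives of order at most $|\alpha|$. Hence $\Delta Q_{m-1}\subset Q_m$ and $\Delta S_m-2S_{m+1}\in Q_m$. Starting from $S_0=\sI$, we get $\Delta^m\sI-2^mS_m\in Q_{m-1}$. As $\Delta^m\sI\in F$, this proves \eqref{eq:bochner}.

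\smallskip

\noindent{\bf Step 2.} We show that $\K_m=\K_{m-1}$ for large $m$.

Rank the derivatives $\partial^\alpha\sv_j$ by the lexicographic order on $(|\alpha|,j,\alpha)$. This order is preserved by each $\partial_i$. Call a derivative {\em principal} if it is algebraic over the field generated by $F$ and the derivatives of lower rank, and {\em free} otherwise. The free derivatives of order $m$ are algebraically independent over $\K_{m-1}$.

Let $y$ be principal of order $m-1$. Its minimal polynomial gives a relation $P(y,y_1,\ldots,y_n)=0$, where $P$ has coefficients in $F$, the $y_l$ have lower rank than $y$, and $\partial P/\partial y\neq0$ at $(y,y_1,\ldots,y_n)$. Applying $\partial_i$, we find that $\partial_iy$ is an affine function, with coefficients in $\K_{m-1}$, of the derivatives of order $m$ and of lower rank. In particular $\partial_iy$ is principal.

A subset of $\N^d$ has finitely many minimal elements for the product order. So, for large $m$, every principal derivative of order $m$ is of the form $\partial_iy$ with $y$ principal. By induction on the rank, every derivative of order $m$ is then an affine function over $\K_{m-1}$ of the free derivatives of order $m$.

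Suppose that there is a free derivative $y$ of order $m$, and substitute these affine functions into $S_m$. The coefficient of $y^2$ is a sum of squares, one of which is $1$, so it is not zero. This contradicts \eqref{eq:bochner}. There is thus no free derivative of order $m$, and $\K_m=\K_{m-1}$.

\smallskip

\noindent{\bf Step 3.} Fix such an $m$. Let $B'\subset B$ be the $A$-algebra generated by $\sE$ and the derivatives of order less than $m$. There is a non-zero $h_0\in B'$ such that all derivatives of order $m$ lie in $B'[1/h_0]$. This ring is then stable under the derivations, so it equals $B[1/h_0]$. Hence $B[1/h_0]\simeq A[X_1,\ldots,X_r]/\mathfrak q$ for some ideal $\mathfrak q$.

Choose $G_1,\ldots,G_s\in\mathfrak q$ that form a Gr\"obner basis of the ideal generated by $\mathfrak q$ over the fraction field of $A$. Let $a\in A$ be the product of their leading coefficients. By the division algorithm, they generate the same ideal as $\mathfrak q$ over $A[1/a]$. This gives \eqref{eq:pres} with $h=ah_0$ and $G_0=aX_0-1$.
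\end{proof}

\subsection{Solutions on a simply connected domain}

We now prove part (A) of the Main Theorem. We use Milnor's theorem \cite{Mi}: a subset of $\R^n$ defined by polynomial equations of degree at most $\delta$ has at most $\delta(2\delta-1)^{n-1}$ connected components. These components are semi-algebraic, hence path connected \cite[Chapter 2]{BCR}.

\begin{proof}[Proof of {\rm(A)}]
There are finitely many pairs $(\ww_i,h_i)$ as in Proposition \ref{prop:finite} such that
\begin{equation}\label{eq:cover}
\mbox{every wave $w$ satisfies $w\in\ww_i$ and $h_i[w]\not\equiv0$ for some $i$.}
\end{equation}
Otherwise, there would be a minimal closed set $\ww$ that cannot be covered in this way. It would be irreducible, and with $h$ given by the proposition, the smaller closed set $\{w\in\ww:h[w]\equiv0\}$ could be covered. Adding the pair $(\ww,h)$ gives a contradiction.

Fix these pairs, and a presentation \eqref{eq:pres} for each of them. Let $N_i$ be Milnor's bound for the number of variables and the degrees in the $i$-th presentation, and let $N=\sum N_i$. This number depends only on $d$.

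Now let $\Omega,V,u$ be given. For $v\in\ff(u)$, write $w_v=(V,E(v),v)$, and for $x_0\in\Omega$ put
$$
\ff_i(x_0)=\{v\in\ff(u):\ w_v\in\ww_i,\ h_i[w_v](x_0)\neq0\}.
$$
We claim that this set has at most $N_i$ path components. We may assume that it is not empty, and we drop the index $i$ from $A$, $B$ and $h$.

Each $v\in\ff_i(x_0)$ defines a homomorphism $B[1/h]\to\R$ by $P\mapsto P[w_v](x_0)$. Its restriction $\chi$ to $A$ is determined by $V$ and $I$, so it does not depend on $v$. Conversely, let $\lambda:B[1/h]\to\R$ be any homomorphism that extends $\chi$. Put
$$
E=\lambda(\sE),\qquad v_j=\sum_\alpha\lambda(\partial^\alpha\sv_j)\frac{(x-x_0)^\alpha}{\alpha!}.
$$
For every $P\in\rr$, the formal series $P[V,E,v]$ has coefficients $\lambda(\partial^\alpha P)/\alpha!$. Taking $P=\Delta\sv_j+(\sV+\sE)\sv_j$ and $P=\sI$ shows that $(E,v)$ is a formal solution. By Lemma \ref{lem:homeo}, it is the Taylor series of some $v\in\ff(u)$. Taking $P\in\mathfrak p(\ww_i)$ and $P=h$ shows that $v\in\ff_i(x_0)$.

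By \eqref{eq:pres}, the extensions $\lambda$ correspond to the common zeros in $\R^{r+1}$ of the polynomials obtained by applying $\chi$ to the coefficients of $G_0,\ldots,G_s$. The number $E$ and the Taylor coefficients of $v$ are polynomial functions on this algebraic set. By Lemma \ref{lem:homeo}, $\ff_i(x_0)$ is a continuous image of it, and the claim follows.

Finally, suppose that $N+1$ elements of $\ff(u)$ lie in different path components. By \eqref{eq:cover}, each of them comes with an index $i$ and a non-zero analytic function $h_i[w_v]$. Choose $x_0$ at which none of these $N+1$ functions vanishes. Then all these elements belong to $\bigcup_i\ff_i(x_0)$, which has at most $N$ path components. This is a contradiction.
\end{proof}

\subsection{Entire solutions and bound states}

By (A), we can choose $u_1,\ldots,u_N\in\ff(u)$ so that every path component contains one of them. By Lemma \ref{lem:path}, every $v\in\ff(u)$ can be written $v=e^{iT}u_j$, and $I\nabla T=J(v)-J(u_j)$ is divergence free.

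\begin{proof}[Proof of {\rm(B)}]
Here $T$ is entire. Choose $x_0$ with $u(x_0)\neq0$ and a complex line through $x_0$. By \eqref{eq:entire}, $\log^+|v|=o(R^2)$ on the circle of radius $R$ around $x_0$ in this line. By Jensen's inequality, the mean of $\log|v|$ on this circle is at least $\log|u(x_0)|$. So the mean of $\bigl|\log|v|\bigr|$ is $o(R^2)$, and the same holds for $u_j$.

As $\Im T=\log|u_j|-\log|v|$, the mean of $|\Im T|$ is $o(R^2)$. Therefore $T$ is affine on each such line, and $T(x)=T(0)+\xi\cdot x$ with $\xi\in\R^d$. The equation $\dv(I\nabla T)=0$ becomes $\xi\cdot\nabla I=0$.

A Herglotz function tends to $0$ at infinity, by stationary phase if $f$ is smooth and by density in general. In this case $\xi=0$.
\end{proof}

\begin{proof}[Proof of {\rm(C)}]
By \eqref{eq:current}, $|\nabla v|^2=|\nabla u|^2+E(v)|u|^2$ is integrable for every $v\in\ff(u)$. Lemma \ref{lem:liouville}(ii) applies with $g=|\nabla v|+|\nabla u_j|$, so $T$ is constant.
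\end{proof}

\begin{remark}
The Coulomb potential of $n$ electrons and finitely many fixed nuclei is analytic outside a finite union of affine subspaces of codimension $3$ in $\R^{3n}$. The complement $\Omega$ is simply connected and $H_0^1(\Omega)=H^1(\R^{3n})$. So, up to phase, at most $N(3n)$ scalar eigenfunctions share a probability density on $\R^{3n}$.

For $Y\in\hh_\ell$, the function $Ye^{-|x|^2/2}$ is an eigenfunction of the harmonic oscillator. So, up to phase, at most $N(d)$ spherical harmonics of degree $\ell$ share a modulus, however large $\ell$ is.
\end{remark}

\begin{remark}
Three examples show the limits of the Main Theorem.

--- The $2^d$ functions $\prod_{j=1}^d\bigl(2e^{i\epsilon_jx_j/\sqrt d}+e^{-i\epsilon_jx_j/\sqrt d}\bigr)$, $\epsilon_j=\pm1$, solve $\Delta u+u=0$. No two are proportional, and their common modulus is not constant along any direction. Hence $N(d)\geq2^d$.

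--- On $\R^5=\C^2\times\R$, let $q_t=|z_1|^2-|z_2|^2+2i\Re(e^{it}z_1\bar z_2)$. Then $\Delta q_t=0$ and $\nabla q_t\cdot\nabla q_t=0$. The functions $e^{q_t}\cos x_5$, $t\in\R$, thus solve $\Delta u+u=0$ and have the same modulus. So (B) fails if $o(|x|^2)$ is replaced by $O(|x|^2)$.

--- On $\R^2\setminus\{0\}$ with $V=k^2/r^2$, $k\in\N$, the functions $r^{i\sqrt{k^2-m^2}}e^{im\theta}$, $m=-k,\ldots,k$, are unimodular solutions with different winding numbers. So (A) fails without simple connectedness.
\end{remark}

\section{The 2 and 3 dimensional cases}\label{sec:low}

Let $\Sigma(u)$ be the set of points of $\Omega$ near which $u/\bar u$ has no real analytic extension. Locally, write $u/u^*=p/q$ with $p,q$ holomorphic and relatively prime. As $|p|=|q|$ at real points, $\Sigma(u)$ is the set of real points of $\{p=q=0\}$. It is thus a real analytic subset of $\{u=0\}$ of dimension at most $d-2$.

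\begin{definition}
We say that $u$ {\em has a vortex} if $\Sigma(u)$ is non-empty when $d=2$, and if it contains a real analytic arc when $d=3$.
\end{definition}

No non-degeneracy is required. When $d=3$ and $u$ has no vortex, $\Sigma(u)$ is closed and discrete.

\subsection{Solutions with a vortex}

\begin{theorem}\label{th:vortex}
Let $u\not\equiv0$ be a solution of $(H)$ that has a vortex. Then $\ff_0(u)$ consists of one equivalence class if $d=2$ and of at most two if $d=3$.
\end{theorem}

\begin{proof}
Let $d=3$ and $v_1,v_2\in\ff_0(u)$. We have to show that two of $u,v_1,v_2$ are equivalent.

Let $\Gamma\subset\Sigma(u)$ be an analytic arc, which we shorten whenever needed. Near $\Gamma$ we use the arc length $z$ and coordinates $(x,y)$ in an analytic orthonormal normal frame. Write $\nabla_\perp$ and $\Delta_\perp$ for the gradient and Laplacian in $(x,y)$. Then
\begin{equation}\label{eq:fermi}
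\begin{aligned}
\nabla f\cdot\nabla g&=\nabla_\perp f\cdot\nabla_\perp g+\mu^{-2}Zf\,Zg,\\
\Delta&=\Delta_\perp+\mu^{-1}\nabla_\perp\mu\cdot\nabla_\perp+(\mu^{-1}Z)^2,
\end{aligned}
\end{equation}
where $\mu=1-\kappa_1(z)x-\kappa_2(z)y$ and $Z=\partial_z-\omega(z)(x\partial_y-y\partial_x)$, with real analytic $\kappa_1,\kappa_2,\omega$. We expand functions in terms that are homogeneous in $(x,y)$, and call the degree of such a term its {\em weight}. The field $Z$ preserves weights.

We may assume that $u$ vanishes to the same order $m\geq1$ at all points of $\Gamma$. Its term of lowest weight is then its leading Taylor polynomial at each of these points. It is harmonic in $(x,y)$, so it has the form
$$
P=a(z)\zeta^m+b(z)\bar\zeta^m,\qquad\zeta=y+ix=re^{i\theta}.
$$
We may also assume that $\Gamma$ is of one of two types.

\smallskip

\noindent{\bf Type I.} $|a|\neq|b|$ at every point of $\Gamma$.

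\smallskip

\noindent{\bf Type II.} $|a|=|b|$ at every point of $\Gamma$.

\smallskip

In type II, $P$ vanishes on $m$ distinct real lines. Rotate the frame so that any given one of them is $x=0$. Then $P=c(z)r^m\sin m\theta$ with $c\neq0$. In the variables $(X,y,z)$, $X=x/y$, the function $y^{-m}u$ is analytic, and for $y=0$ it has a simple zero at $X=0$. Hence, near $(0,0,z_0)$,
\begin{equation}\label{eq:branch}
y^{-m}u=\bigl(X-\psi(y,z)\bigr)\times(\mbox{a unit}),\qquad\psi(0,z)=0.
\end{equation}
In particular $x-\eta(y,z)$, with $\eta=y\psi$, divides $u$ in the ring of holomorphic germs in $(x,y,z)$. The $m$ lines give $m$ distinct such factors, and $u$ is their product times a unit.

If all the functions $\eta$ were real, $u/u^*$ would be holomorphic, contrary to $\Gamma\subset\Sigma(u)$. We choose the frame given by a non-real one. After shortening $\Gamma$ we have, for real $y,z$,
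\begin{equation}\label{eq:eta}
\Re\eta=O(y^2),\qquad\Im\eta=\beta(z)y^k+O(y^{k+1}),\qquad k\geq2,\quad\beta(z)\neq0.
\end{equation}

\begin{lemma}\label{lem:normal}
Let $v\in\ff_0(u)$. After replacing $v$ by $\bar v$ if necessary, $v=e^{iT}u$ with $T$ real and
\begin{equation}\label{eq:exp}
T=\tau(z)+\sum_{n\geq1}p_n,\qquad p_n\mbox{ of weight }n.
\end{equation}
The function $T$ is analytic near $(0,0,z_0)$, in the variables $(x,y,z)$ in type I and in the variables $(X,y,z)$ in type II.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:normal}]
The term of lowest weight of $v$ is some $\tilde P=\tilde a\zeta^m+\tilde b\bar\zeta^m$ with $|\tilde P|=|P|$.

In type I, say with $|a|>|b|$, the polynomial $\tilde P$ has no real zero other than the origin. So $|\tilde a|\neq|\tilde b|$, and after conjugation $|\tilde a|>|\tilde b|$. The linear factors of $P$ have the form $\zeta-\lambda\bar\zeta$ and those of $\tilde P^*$ the form $\bar\zeta-\lambda\zeta$, with $|\lambda|<1$ in both cases. Thus $u$ and $v^*$ are relatively prime germs. From $uu^*=vv^*$ and unique factorization, $u$ divides $v$. The quotient is a unit, since both vanish to order $m$.

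In type II, $\tilde P$ vanishes for $x=0$, so $\tilde P=\tilde c(z)r^m\sin m\theta$. Thus $v$ has a factorization \eqref{eq:branch} with some $\tilde\psi$. From $uu^*=vv^*$ we get $\tilde\psi=\psi$ or $\tilde\psi=\psi^*$, and after conjugation $\tilde\psi=\psi$. Then $v/u$ is a unit in the variables $(X,y,z)$, equal to $\tilde c(z)/c(z)$ for $y=0$.

In both cases the unit has modulus $1$ at real points, and we take its logarithm.
\end{proof}

We may thus write $v_j=e^{iT_j}u$, and we denote by $\tau_j$ the term of weight $0$ of $T_j$. Since $u$ and $v_j$ solve the same equation, every real linear combination $T=c_1T_1+c_2T_2$ satisfies
\begin{equation}\label{eq:key}
2\nabla T\cdot\nabla u+(\Delta T+i\gamma)u=0,\qquad\gamma=c_1|\nabla T_1|^2+c_2|\nabla T_2|^2.
\end{equation}
The next lemma says that the relative phases are determined by their values on the vortex.

\begin{lemma}\label{lem:rigid}
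Let $T$ be one of $T_1$, $T_2$, $T_1-T_2$, expanded as in \eqref{eq:exp}. Then $p_1=0$. If $\tau$ is constant, then $T$ is constant.
\end{lemma}

We first finish the proof of the theorem. Fix $z_1$ near $z_0$ and apply \eqref{eq:key} with $c_1=\tau_2'(z_1)$ and $c_2=-\tau_1'(z_1)$. For this $T$ we have $p_1=0$ and $\tau'(z_1)=0$. By \eqref{eq:fermi}, the term of weight $m$ of \eqref{eq:key} at $z=z_1$ is
\begin{equation}\label{eq:weightm}
\Delta_\perp(p_2P)+(\tau''+i\gamma_0)P=0,\qquad\gamma_0=\tau_1'\tau_2'(\tau_1'-\tau_2').
\end{equation}
In type II, $P/c$ is real, so $\gamma_0=0$. In type I, we multiply \eqref{eq:weightm} by $\bar P$ and integrate over the circle $r=1$. As
$$
\int_0^{2\pi}\bar P\,\Delta_\perp(p_2P)\d\theta=\bigl((m+2)^2-m^2\bigr)\int_0^{2\pi}p_2|P|^2\d\theta
$$
is real, we again get $\gamma_0=0$.

Since $z_1$ is arbitrary, one of the analytic functions $\tau_1'$, $\tau_2'$, $\tau_1'-\tau_2'$ vanishes identically. By Lemma \ref{lem:rigid}, one of $T_1$, $T_2$, $T_1-T_2$ is constant. Two of $u,v_1,v_2$ are then proportional on an open set, hence on $\Omega$.

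If $d=2$, we regard $u$ and $v\in\ff_0(u)$ as solutions on $\Omega\times\R$ and take for $\Gamma$ a vertical segment. Then $e^{i\tau}=\tilde P/P$ is constant, and Lemma \ref{lem:rigid} shows that $v$ is equivalent to $u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
Assume that either $n=1$, or $\tau$ is constant and $p_1=\cdots=p_{n-1}=0$. It is enough to show that $p:=p_n$ vanishes.

In both situations $\nabla T$ has only terms of weight at least $n-1$. The same is true of $\gamma$, which is the product of $\nabla T$ with $\nabla T_1$, $\nabla T_2$ or $\nabla(T_1+T_2)$. The term of weight $n+m-2$ of \eqref{eq:key} therefore gives
\begin{equation}\label{eq:harm}
\Delta_\perp(pP)=0.
\end{equation}
We now fix $z$.

In type I, $Q=pP$ is a harmonic polynomial of degree $m+n$. Suppose that $p\neq0$. As $p$ is real, $Q/\bar Q=P/\bar P$ on the unit circle, except at finitely many points. The map $P/\bar P$ has winding number $\pm2m$, whereas $Q/\bar Q$ is constant or has winding number $\pm2(m+n)$. This is a contradiction.

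In type II, $pP$ is homogeneous of degree $m+n$ in a sector around $\theta=0$ and vanishes for $\theta=0$. By \eqref{eq:harm},
$$
p=Cr^n\frac{\sin(m+n)\theta}{\sin m\theta}.
$$
At the point $(x,y)=(0,1)$ we have $p_{xx}=p_r+p_{\theta\theta}$, so that
\begin{equation}\label{eq:pxx}
p_y(0,1)=np(0,1),\qquad p_{xx}(0,1)=\Bigl(n-\frac{n(n+2m)}3\Bigr)p(0,1).
\end{equation}

A second relation comes from the complex zeros of $u$. Write the vector field $\nabla T$ as $Y^x\partial_x+Y^y\partial_y+Y^z\partial_z$. By \eqref{eq:fermi}, its components have only terms of weight at least $n-1$, and the terms of weight $n-1$ of $Y^x$ and $Y^y$ are $p_x$ and $p_y$. Equation \eqref{eq:key} extends to small complex values of $X$. By \eqref{eq:branch}, it gives for small $y>0$
\begin{equation}\label{eq:tangent}
Y^x-Y^y\eta_y-Y^z\eta_z=0\qquad\mbox{at }x=\eta(y,z).
\end{equation}
If $g(X,y,z)$ is real analytic and real valued, then \eqref{eq:eta} shows that, at $X=\eta/y$,
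$$
\Re g=g(0,0,z)+O(y),\qquad\Im g=\beta y^{k-1}\bigl(g_X(0,0,z)+O(y)\bigr).
$$
We apply this to the components of $y^{1-n}\nabla T$. Up to errors $O(y^{n+k-1})$, the imaginary parts of $Y^x$, $Y^y\eta_y$ and $Y^z\eta_z$ are
$$
\beta y^{n+k-2}p_{xx}(0,1),\qquad k\beta y^{n+k-2}p_y(0,1)\qquad\mbox{and}\qquad0.
$$
Hence \eqref{eq:tangent} gives $p_{xx}(0,1)=kp_y(0,1)$. Since $kn>n-n(n+2m)/3$, this is compatible with \eqref{eq:pxx} only if $p(0,1)=0$. Thus $C=0$.
\end{proof}

\subsection{Solutions without vortices}

\begin{proposition}\label{prop:novortex}
Let $d=2$ or $3$ and let $u\not\equiv0$ be a solution of $(H)$ with no vortex. Assume that $u$ is a Herglotz function on $\Omega=\R^d$, or that $\Omega$ is simply connected and $u\in H_0^1(\Omega)$. Then $J(u)=0$.
\end{proposition}

\begin{proof}
The set $\Sigma=\Sigma(u)$ is empty if $d=2$ and discrete if $d=3$, so $\Omega\setminus\Sigma$ is simply connected. There we can write $u/\bar u=e^{2i\phi}$ with $\phi$ real analytic, and $J(u)=I\nabla\phi$. If $u\in H_0^1(\Omega)$, Lemma \ref{lem:liouville}(ii) shows that $\phi$ is constant.

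Now let $u$ be given by \eqref{eq:herglotz}. After a translation and a normalization, $u(0)\neq0$ and $|u(z)|\leq e^{|\Im z|}$ on $\C^d$. For $r>0$ and $\theta\in\S^{d-1}$ we have the far field expansions
\begin{equation}\label{eq:far}
\begin{aligned}
u(r\theta)&\simeq r^{(1-d)/2}\bigl(a(\theta)e^{ir}+b(\theta)e^{-ir}\bigr),\\
\nabla u(r\theta)&\simeq r^{(1-d)/2}\,i\theta\bigl(a(\theta)e^{ir}-b(\theta)e^{-ir}\bigr).
\end{aligned}
\end{equation}
Here $a(\theta)=c_df(\theta)$, $b(\theta)=\overline{c_d}f(-\theta)$, and $\simeq$ means that the integral over $B_R$ of the squared modulus of the difference is $o(R)$. For smooth $f$ this is stationary phase. It extends to $L^2$ densities by the estimate $\int_{B_R}|u|^2\leq CR\|f\|^2$ of \cite{AH}.

Let $j=|a|^2-|b|^2$, which is an odd function. By \eqref{eq:far}, $\int_{B_R}|J(u)-r^{1-d}j(\theta)\theta|=o(R)$. If $j=0$ almost everywhere, we conclude with Lemma \ref{lem:liouville}(i). We assume that $j\neq0$ and derive a contradiction. The idea is that $\phi$ would then behave like $r$ in some directions and like $-r$ in others, while its slope at large scale cannot exceed $1$. Put $\phi_R(x)=\phi(Rx)/R$.

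\smallskip

\noindent{\bf Step 1.} For every compact set $K\subset\R^d$ and every unit vector $e$,
\begin{equation}\label{eq:slope}
\limsup_{R\to\infty}\int_K|\partial_e\phi_R|\leq|K|.
\end{equation}

The function $\zeta\mapsto e^{i\zeta}u(\zeta\theta)$ is bounded by $1$ in the upper half-plane. For small $\delta>0$, its modulus at $i\delta$ is bounded below uniformly in $\theta$. By the Poisson inequality, $\int_1^\infty t^{-2}\log(1/|u(t\theta)|)\d t$ is bounded uniformly in $\theta$. Integration in $\theta$ and dominated convergence give
\begin{equation}\label{eq:log}
\int_{B_R}\log\frac1{|u|}=o(R^{d+1}).
\end{equation}

For $0<s<\pi$, the entire function $u_s=(e^{-is}u-e^{is}u^*)/2i$ is bounded by $e^{|\Im z|}$ and equals $\pm|u|\sin(\phi-s)$ on $\R^d\setminus\Sigma$. For almost every $x$, the line $x+\R e$ avoids $\Sigma$ and $u(x)\neq0$. Jensen's formula for $\zeta\mapsto u_s(x+\zeta e)$ on the disc of radius $L$ then gives
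$$
\sum_{t\in\R:\ \phi(x+te)\in s+\pi\mathbb Z}\log^+\frac L{|t|}\leq\frac{2L}\pi-\log|u_s(x)|.
$$
We integrate over $s$ and use the change of variables formula on the left:
$$
\int_{-L}^L|\partial_e\phi(x+te)|\log\frac L{|t|}\d t\leq2L+\pi\log\frac2{|u(x)|}.
$$
With $L=\eps R$, this rescales to
$$
\frac1{2\eps}\int_{-\eps}^\eps|\partial_e\phi_R(x+te)|\log\frac\eps{|t|}\d t\leq1+\frac\pi{2\eps R}\log\frac2{|u(Rx)|}.
$$
The kernel on the left has integral $1$. To get \eqref{eq:slope}, integrate over the $\eps$-neighborhood of $K$, let $R\to\infty$ using \eqref{eq:log}, and then let $\eps\to0$.

\smallskip

\noindent{\bf Step 2.} Isolated points are removable for $W^{1,1}$ in dimension $d\geq2$. By \eqref{eq:slope} and the Poincar\'e inequality, there are constants $c_R$ such that $\phi_R-c_R$ is bounded in $W^{1,1}_{\rm loc}$ as $R\to\infty$. A subsequence converges in $L^1_{\rm loc}$ to a function $\Phi$. By \eqref{eq:slope}, $|\partial_e\Phi|\leq1$ for every $e$, so $\Phi$ is $1$-Lipschitz.

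Note also that \eqref{eq:slope} holds with the radial derivative $\partial_r$ in place of $\partial_e$ when $0\notin K$. To see this, cut $K$ by a fine grid of cubes, on each of which $x/|x|$ is nearly constant.

\smallskip

\noindent{\bf Step 3.} Choose $\delta>0$ and a compact set $\Lambda\subset\S^{d-1}$ of positive measure on which $j\geq\delta$ and $|a|\leq1/\delta$. Let $K=\{r\theta:r_1\leq r\leq r_2,\ \theta\in\Lambda\}$ with $r_1>0$, and put
$$
q_R(r\theta)=\frac{j(\theta)}{|a(\theta)e^{iRr}+b(\theta)e^{-iRr}|^2}.
$$
On $K$ the denominator is bounded below, so the $q_R$ are positive and uniformly bounded. Since $\partial_r\phi=\Im(\partial_ru/u)$, \eqref{eq:far} shows that $\partial_r\phi_R-q_R\to0$ in measure on $K$. As a function of $Rr$, $q_R$ is a Poisson kernel of mean $1$, so $q_R\to1$ weakly.

The function $|\partial_r\phi_R-q_R|-|\partial_r\phi_R|+q_R$ lies between $0$ and $2q_R$ and tends to $0$ in measure. Its integral over $K$ thus tends to $0$. As $\limsup\int_K|\partial_r\phi_R|\leq|K|=\lim\int_Kq_R$, we get $\int_K|\partial_r\phi_R-q_R|\to0$. Hence $\partial_r\phi_R\to1$ weakly in $L^1(K)$.

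We test this against products of a smooth function of $r$ and a bounded function of $\theta$. As $r_1,r_2$ are arbitrary, $\Phi(r\theta)=\Phi(0)+r$ for almost every $\theta\in\Lambda$. The same argument for $\bar u$ gives $\Phi(r\theta')=\Phi(0)-r$ for almost every $\theta'\in-\Lambda$. We can choose such $\theta,\theta'$ with $\theta'\neq-\theta$. Then
$$
2=\Phi(\theta)-\Phi(\theta')\leq|\theta-\theta'|<2,
$$
which is the desired contradiction.
\end{proof}

\begin{proof}[Proof of the Second Theorem]
If $u$ has a vortex, we apply Theorem \ref{th:vortex}. Otherwise $J(u)=0$ by Proposition \ref{prop:novortex}, and \eqref{eq:current} gives $J(v)=0$ for every $v\in\ff_0(u)$. On a ball where $u\neq0$, both $u$ and $v$ then have constant phase. So $v=cu$ on this ball, and hence on $\Omega$.

It remains to show that two classes occur when $d=3$. The Herglotz functions \eqref{eq:twins}, which have a vortex on the $x_3$-axis, settle the first two cases. For the third, take $\Omega=\R^3$, $V=9-|x|^2$ and
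$$
(x_1\pm ix_2)\bigl(x_1^2+x_2^2-2+i(2x_3^2-1)\bigr)e^{-|x|^2/2}.
$$
These two solutions have the same modulus and are not equivalent.
\end{proof}

\begin{thebibliography}{GRN}

\bibitem[AH]{AH} S. Agmon \& L. H\"ormander, {\em Asymptotic properties of solutions of differential equations with simple characteristics.} J. Analyse Math. {\bf 30} (1976), 1--38.

\bibitem[Ak]{Ak} E. J. Akutowicz, {\em On the determination of the phase of a Fourier integral, I.} Trans. Amer. Math. Soc. {\bf 83} (1956), 179--192.

\bibitem[BCR]{BCR} J. Bochnak, M. Coste \& M.-F. Roy, {\em Real Algebraic Geometry.} Springer, 1998.

\bibitem[BLS]{BLS} U. Boscain, K. Le Balc'h \& M. Sigalotti, {\em Schr\"odinger eigenfunctions sharing the same modulus and applications to the control of quantum systems.} arXiv:2403.08341.

\bibitem[CRS]{CRS} Y. Cheng, K. Ren \& N. Soedjak, {\em Phase retrieval via media diversity.} arXiv:2410.12767.

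\bibitem[FL]{FL} J. Freitag \& O. Le\'on S\'anchez, {\em Effective uniform bounding in partial differential fields.} Adv. Math. {\bf 288} (2016), 308--336.

\bibitem[GSG]{GSG} F. Gori, M. Santarsiero \& G. Guattari, {\em Coherence and the spatial distribution of intensity.} J. Opt. Soc. Amer. A {\bf 10} (1993), 673--679.

\bibitem[GKR]{GKR} P. Grohs, S. Koppensteiner \& M. Rathmair, {\em Phase retrieval: uniqueness and stability.} SIAM Rev. {\bf 62} (2020), 301--350.

\bibitem[GRN]{GRN} T. E. Gureyev, A. Roberts \& K. A. Nugent, {\em Partially coherent fields, the transport-of-intensity equation, and phase uniqueness.} J. Opt. Soc. Amer. A {\bf 12} (1995), 1942--1946.

\bibitem[HP]{HP} E. Hrushovski \& A. Pillay, {\em Effective bounds for the number of transcendental points on subvarieties of semi-abelian varieties.} Amer. J. Math. {\bf 122} (2000), 439--450.

\bibitem[Ja]{Ja} Ph. Jaming, {\em Uniqueness results in an extension of Pauli's phase retrieval problem.} Appl. Comput. Harmon. Anal. {\bf 37} (2014), 413--441.

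\bibitem[JP]{JP} Ph. Jaming \& S. P\'erez-Esteva, {\em The phase retrieval problem for solutions of the Helmholtz equation.} arXiv:1703.03742.

\bibitem[Ko]{Ko} E. R. Kolchin, {\em Differential Algebra and Algebraic Groups.} Academic Press, 1973.

\bibitem[LT]{LT} H. B. Lawson \& R. Tribuzy, {\em On the mean curvature function for compact surfaces.} J. Differential Geom. {\bf 16} (1981), 179--183.

\bibitem[LM]{LM} A. Logunov \& E. Malinnikova, {\em On ratios of harmonic functions.} Adv. Math. {\bf 274} (2015), 241--262.

\bibitem[Mi]{Mi} J. Milnor, {\em On the Betti numbers of real varieties.} Proc. Amer. Math. Soc. {\bf 15} (1964), 275--280.

\bibitem[PRT]{PRT} B. Pineau, J. P. G. Ramos \& M. A. Taylor, {\em Phase retrieval for Schr\"odinger evolutions.} arXiv:2609.30511.

\bibitem[Wa]{Wa} A. Walther, {\em The question of phase retrieval in optics.} Optica Acta {\bf 10} (1963), 41--49.

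\end{thebibliography}

\end{document}
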